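# Bounded Depth and Width Suffice for HTN Plan Existence with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Brand, Ganian, Mc Inerney and Wietheger proved that polynomial-time solvability lifts from primitive to compound task networks when the number of compound tasks, the size of methods and the decomposition depth are all constant. We remove the first two requirements for plan existence and state reachability with few states. If there are $k$ states, the depth is $d$, and every primitive decomposition has generalized partial order width at most $w$, then both problems can be solved in time $(kn)^{O((d+1)(w+k^2))}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for all $d$, all $w\ge 1$ and all sufficiently large $k$. The algorithm comes from a meta-theorem that also allows tail recursion and a more general width measure. Finally, we answer their open question about the number of methods per task. This parameter can be removed from their general fixed-parameter meta-theorem if and only if $\mathsf{FPT}=\mathsf{W[P]}$, but it can be removed unconditionally from all of their applications of that theorem.

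## 1 Introduction

Hierarchical Task Networks (HTNs) describe planning problems by saying how large tasks break down into smaller ones. Hosting a dinner, for example, consists of shopping, cooking and serving, in this order. Cooking can follow one of several recipes, while shopping consists of many purchases whose order does not matter. Such a model may contain many compound tasks and long lists of subtasks, even though it has few levels and few activities that run side by side.

The basic computational questions are whether a given plan is a solution (PLAN VERIFICATION), whether there is any solution (PLAN EXISTENCE), whether a goal can be reached (STATE REACHABILITY), and whether given actions can be carried out (ACTION EXECUTABILITY). All are intractable in general, and PLAN EXISTENCE is undecidable [Erol et al., 1996].

Brand et al. [2025] found structural conditions for tractability. On primitive networks, they solve all four problems in polynomial time if the *generalized partial order width* (gpow) is constant. Except for PLAN VERIFICATION, the number $k$ of states must be constant too. Their meta-theorem (Theorem 8 in their paper) lifts these results to compound networks if three further measures are constant: the number $C_\#$ of initial compound tasks, the method size $C_s$, and the depth $C_d$. Decomposition then creates only constantly many tasks, so all decompositions can be listed.

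They also show that none of the three measures can be dropped in general. That lower bound, however, uses an unbounded state space. In this article we show that much weaker conditions suffice when the state space is bounded, as their algorithms for PLAN EXISTENCE and STATE REACHABILITY already assume.

**Our Contributions.** We start with primitive networks of gpow $w$. For the three problems that depend on $k$, we lower the exponent of the running time from $w+(k+1)^k+O(1)$ to $w+k^2+O(1)$ (Theorem 2).

Our main result is a meta-theorem with no dependence on $C_\#$ or $C_s$ (Theorem 5). It applies to problems whose admissible plans are recognized by a finite automaton. It replaces $C_d$ by the *nesting depth* $d\le C_d$, which does not count tail calls and can be finite in recursive domains. If every primitive decomposition has gpow at most $w$, it solves PLAN EXISTENCE and STATE REACHABILITY in time
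$$(kn)^{O((d+1)(w+k^2))}.$$
For constant $k$ and $d$, polynomial time even holds when the decompositions only have constant *successor width* (sw), a measure that is bounded whenever gpow or the vertex cover number is (Theorem 6). If a gpow bound is known only for the initial network, we can still drop $C_\#$ for these two problems (Theorem 7).

Under the Exponential Time Hypothesis (ETH), the displayed exponent is optimal up to a constant factor for every $d$, every $w\ge1$ and every sufficiently large $k$ (Theorem 8). Table 1 summarizes the polynomial cases.

| Problem | Constants needed by Brand et al. | Constants sufficient here |
|---|---|---|
| PLAN EXISTENCE, STATE REACHABILITY | $k$, gpow, $C_\#$, $C_s$, $C_d$ | $k$, $\mathrm{sw}^*$, $d$; or $k$, gpow, $C_s$, $C_d$ |
| ACTION EXECUTABILITY | $k$, gpow, $C_\#$, $C_s$, $C_d$ | $k$, $\mathrm{sw}^*$, $d$, $\ell$ |
| PLAN VERIFICATION | gpow, $C_\#$, $C_s$, $C_d$ | $\mathrm{sw}^*$, $d$, $\ell$; or $\mathrm{width}^*$, $d$ |

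*Table 1: A star denotes the maximum over all primitive decompositions, and $\ell$ is the number of distinct actions in the given plan or multiset. In the first row, each new condition is strictly weaker than the old one. The other rows add new cases; there, constant $k$, $\mathrm{sw}^*$ and $d$ alone leave the problems NP-hard.*

In the last part we turn to parameterized complexity. Brand et al. ask whether their fixed-parameter meta-theorem needs the number $C_c$ of methods per task as a parameter. We show that it does, unless $\mathsf{FPT}=\mathsf{W[P]}$ (Theorem 9). On the positive side, $C_c$ can be removed for PLAN VERIFICATION under every measure that their theorem admits. The same holds for PLAN EXISTENCE and STATE REACHABILITY when $k$ is a parameter (Theorem 11). In their vertex cover parameterizations, it can be removed for all four problems (Theorem 12).

**Related Work.** Our meta-theorem builds on progression search, whose behavior on tail-recursive domains was studied by Alford et al. [2012; 2015]. The progression bound of Alford et al. [2016] limits the number of tasks held during search. We allow that number to grow and instead bound the size of a description of those tasks. The view of HTNs as formal languages and automata appears in the work of Höller et al. [2016] and Höller [2024]. Balasubramanian [2026] obtains decidability by limiting how often a task is interrupted; we impose no such limit.

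Primitive PLAN EXISTENCE is a form of topological sorting under a regular constraint, which is tractable for bounded width [Amarilli and Paperman, 2018]. Hardness with respect to width follows from results on SHUFFLE PRODUCT [van Bevern et al., 2016; Bodlaender and Mallem, 2026]. What is new in our lower bound is the term $k^2$ and the product with the depth. Counting interchangeable objects is a standard device for Parikh images [Kopczyński and To, 2010], and jobs without successors also receive special treatment in scheduling [Nederlof et al., 2022]. Theorem 12 uses color coding [Alon et al., 1995].

## 2 Preliminaries

We write $[j]=\{1,\dots,j\}$ and $z^+=\max\{z,0\}$. The input size is $n$, and multisets in the input are listed explicitly.

**Hierarchical Task Networks.** We use the model of Brand et al. [2025]. A *domain* $D$ has propositions, a set $A$ of actions, and compound task names. A state is a set of propositions. An action $a$ can be executed in a state $s\supseteq\mathrm{prec}(a)$ and leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$.

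A *task network* $(T,\prec,\alpha)$ consists of a finite set of tasks, a strict partial order on it, and a map giving each task an action or a compound name. Tasks are called *primitive* or *compound* accordingly, and a network is primitive if all its tasks are. Each compound name $c$ has a set $M(c)$ of networks, its *methods*. Throughout, methods are non-empty; doing nothing is modeled by an action without effects. Decomposing a task replaces it by a fresh copy of a method for its name, and the new tasks inherit its order relations.

A *decomposition* of the initial network $tn$ is a primitive network obtained by such steps. Let $\mathcal L(tn)$ be the set of action sequences of all linearizations of all decompositions, whether executable or not. Given $D$, $tn$ and an initial state $s_0$, our problems ask the following.

- **PLAN VERIFICATION:** Is a given plan $p$ executable from $s_0$ and contained in $\mathcal L(tn)$?
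- **PLAN EXISTENCE:** Is some word of $\mathcal L(tn)$ executable from $s_0$?
- **ACTION EXECUTABILITY:** Does some word of $\mathcal L(tn)$ have an executable prefix that contains each action $a$ at least $S(a)$ times, for a given multiset $S$?
- **STATE REACHABILITY:** Does some word of $\mathcal L(tn)$ have an executable prefix that leads to a superset of a given set $s_g$?

Let $k$ be the number of states reachable from $s_0$ by arbitrary actions. They can be listed in time $(kn)^{O(1)}$. The *behavior* of an action is the set of pairs $(s,s')$ of reachable states such that it leads from $s$ to $s'$. There are at most $(k+1)^k$ behaviors.

**Structural Measures.** We denote by $C_\#$ the number of compound tasks of $tn$, by $C_s\ge1$ the maximum size of a method, and by $C_c$ the maximum number of methods of one name. The depth $C_d$ is the maximum number of nested decomposition steps starting from $tn$, and may be infinite. Each task decomposes into at most $C_s^{C_d}$ primitive tasks.

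The *width* of a network is the maximum size of an antichain. Its *gpow* is the width after deleting all isolated tasks, that is, those comparable to no other task. Its *vcn* is the vertex cover number of its cover graph.

**Definition 1.** The *successor set* of a task $t$ is $\{t' \mid t\prec t'\}$. The *successor width* sw of a network is the maximum number of distinct successor sets among the tasks of an antichain.

**Observation 1.** *Every network satisfies $\mathrm{sw}\le\mathrm{gpow}+1$ and $\mathrm{sw}\le\mathrm{vcn}+2^{\mathrm{vcn}}$.*

Indeed, isolated tasks share the empty successor set, and the successor set of a task outside a vertex cover is determined by its out-neighbors in the cover. In contrast, a long sequence of large antichains, each entirely before the next, has successor width 1 but large gpow and vcn.

## 3 Primitive Task Networks

Brand et al. count the executed isolated tasks separately for each behavior. We count only the state transitions that these tasks perform, and decide afterwards which task performs which. The following lemma handles the second step and is used again in Section 5.

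Let $U$ be a set of primitive tasks and $\Omega$ a set of *slots*, where task $u$ may use the slots $N(u)\subseteq\Omega$. Let $x\in\mathbb N^\Omega$ and $\rho\colon A\to\mathbb Z$. An *$(x,\rho)$-assignment* places some of the tasks into slots they may use, so that each slot $\omega$ receives exactly $x_\omega$ tasks and at least $\rho(a)$ tasks of each action $a$ are placed.

For $J\subseteq\Omega$, put $x(J)=\sum_{\omega\in J}x_\omega$. Let $g(J)$ be the number of tasks $u$ with $N(u)\cap J\ne\emptyset$, and let $h_a(J)$ be the number of tasks $u$ with action $a$ and $N(u)\not\subseteq J$.

**Lemma 1.** *The existence of an $(x,\rho)$-assignment can be decided in polynomial time. One exists if and only if, for all $J\subseteq\Omega$,*
$$\sum_{a\in A}\bigl(\rho(a)-h_a(J)\bigr)^+\le x(J)\le g(J).\tag{1}$$

*Proof.* Condition (1) is necessary: at most $g(J)$ tasks can be placed in $J$, and at most $h_a(J)$ tasks with action $a$ can be placed outside $J$.

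Let $n_a$ be the number of tasks with action $a$. If $\rho(a)>n_a$ for some $a$, or if $x(\Omega)>|U|$, then (1) fails for $J=\emptyset$ or $J=\Omega$. Otherwise, build the following flow network.

- The source has an arc of capacity 1 to each task.
- Task $u$ has arcs of infinite capacity to the slots in $N(u)$ and to a vertex for its action.
- Slot $\omega$ has an arc of capacity $x_\omega$ to the sink.
- Action $a$ has an arc of capacity $n_a-\rho(a)$ to a vertex $\bot$, which has an arc of capacity $|U|-x(\Omega)$ to the sink.

A flow of value $|U|$ saturates every arc into the sink. Integral flows of this value thus correspond to assignments, with unplaced tasks routed through $\bot$. This gives the algorithm.

Now assume (1). Consider a finite cut whose source side contains the task set $W$, the slot set $J$ and the action set $B$. Every $u\in W$ has $N(u)\subseteq J$ and $\alpha(u)\in B$. If $\bot$ is on the source side, then $|U|-|W|\ge g(\Omega\setminus J)\ge x(\Omega\setminus J)$, so the capacity is
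$$(|U|-|W|)+x(J)+(|U|-x(\Omega))\ge|U|.$$
Otherwise we use $|W|\le\sum_{a\in B}(n_a-h_a(J))$, and the capacity is
$$|U|-|W|+x(J)+\sum_{a\in B}(n_a-\rho(a))\ \ge\ |U|+x(J)-\sum_{a\in B}(\rho(a)-h_a(J))\ \ge\ |U|.$$
Hence a flow of value $|U|$ exists. ∎

**Theorem 2.** *On primitive networks of gpow $w$, PLAN EXISTENCE, STATE REACHABILITY and ACTION EXECUTABILITY can be solved in time $(|T|+1)^{w+k^2}(kn)^{O(1)}$.*

*Proof.* Let $U$ be the set of isolated tasks and $V=T\setminus U$. Since $V$ splits into $w$ chains, it has at most $(|T|+1)^w$ predecessor-closed subsets. Let $\Omega$ be the set of pairs of reachable states, and let $N(u)$ be the behavior of $\alpha(u)$.

We search a digraph on triples $(I,s,x)$, where $I\subseteq V$ is predecessor-closed, $s$ is a reachable state and $x\in\{0,\dots,|U|\}^\Omega$. The search starts at $(\emptyset,s_0,0)$. One kind of arc executes a minimal task of $V\setminus I$ in $s$ and adds it to $I$. The other kind moves to any state $s'$ and increments $x_{(s,s')}$.

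We accept if some reachable triple admits an $(x,\rho)$-assignment, under the following conditions.

- For PLAN EXISTENCE: $I=V$, $x(\Omega)=|U|$ and $\rho=0$.
- For STATE REACHABILITY: $s\supseteq s_g$ and $\rho=0$.
- For ACTION EXECUTABILITY: $\rho(a)$ is $S(a)$ minus the number of tasks in $I$ with action $a$.

A solution yields such a path and assignment. Conversely, an assignment supplies a distinct suitable isolated task for each arc of the second kind on the path, which gives a solution. The time bound follows from the number of triples and Lemma 1. ∎

## 4 Hierarchical Task Networks

Without bounds on $C_\#$ and $C_s$, there can be exponentially many decompositions already at depth 1. We therefore decompose tasks only when they are needed, and remember only what matters about the tasks that are currently available.

**Addresses.** We assume that the tasks of $tn$ and of all methods have distinct identifiers. For two such identifiers, $u\prec u'$ means that both belong to the same network and are ordered there. We call $u$ a *tail task* if all other tasks of its network precede it.

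**Definition 2.** A *lineage* is a sequence $(u_0,\dots,u_j)$ where $u_0$ belongs to $tn$ and each later $u_i$ belongs to a method of $\alpha(u_{i-1})$. Its *address* is obtained by deleting all tail tasks among $u_0,\dots,u_{j-1}$. The *nesting depth* $d$ is the supremum of the lengths of all addresses, minus one.

An address is thus a call stack with tail calls eliminated. Clearly $d\le C_d$, and $d$ is finite if recursion passes only through tail tasks.

Assume $d<\infty$. Let $\Pi$ be the set of addresses and $K=|\Pi|\le(n+1)^{d+1}$. For $\pi=(v_0,\dots,v_j)\in\Pi$, put $\alpha(\pi)=\alpha(v_j)$ and
$$\sigma(\pi)=\{(v_0,\dots,v_{i-1},v')\mid 0\le i\le j,\ v_i\prec v'\}.$$
For a task $u$ in a method of $\alpha(\pi)$, let $\pi\circ u$ be obtained by removing $v_j$ if it is a tail task and then appending $u$. We can compute $\Pi$ by closing the addresses of the tasks of $tn$ under this operation.

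A *progression move* selects a minimal task of a network. If the task is compound, the move decomposes it. Otherwise, the move deletes it and outputs its action. Networks reachable from $tn$ by such moves are *residual*. If a sequence of moves empties the network, then its output lies in $\mathcal L(tn)$, because the order of deletion linearizes the decomposition given by the same method choices.

Each task of a residual network has a lineage that lists its ancestors and itself. The lineages of two distinct tasks first differ in two entries from a common network, and the tasks are ordered as these entries are.

**Lemma 3.** *In a residual network, distinct tasks have distinct addresses. If a task has address $\pi$, then the set of addresses of its successors is exactly $\sigma(\pi)$.*

*Proof.* Let $t$ have lineage $(u_0,\dots,u_j)$, and suppose $u_i\prec u'$. The task with lineage $(u_0,\dots,u_{i-1},u')$ has been preceded by $t$ or an ancestor of $t$ ever since it was created. It was therefore never minimal, and so it is still present and undecomposed. By the description of the order above, the tasks of this form are all the successors of $t$. Since $u_i\prec u'$, the entry $u_i$ is not a tail task and survives in the address of $t$. This proves the second claim.

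For the first claim, let the lineages of $t$ and $t'$ first differ in entries $u_i\neq u_i'$. If $u_i'$ is a tail task, then $u_i\prec u'_i$, and by the previous paragraph the lineage of $t'$ ends at $u_i'$. Hence $u_i'$ survives in the address of $t'$ in every case. By symmetry, $u_i$ survives in the address of $t$. The two entries occupy the same position, so the addresses differ. ∎

**An Automaton for the Network.** The *diversity* of a primitive network is the maximum, over its antichains, of the number of distinct pairs (action, successor set) among the tasks of the antichain.

**Lemma 4.** *Given $r\ge1$ and a network $tn$ of nesting depth $d<\infty$, one can construct a nondeterministic finite automaton in time $n^{O((d+1)r)}$ with two properties. It accepts only words of $\mathcal L(tn)$, and it accepts the action sequence of every linearization of every decomposition of diversity at most $r$.*

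*Proof.* By Lemma 3, we may identify the tasks of a residual network with their addresses. Call a residual network *ready* if all its minimal tasks are primitive. Its *front* is then the multiset of the pairs $(\alpha(\pi),\sigma(\pi))$ over its minimal tasks $\pi$. The automaton will move from front to front. A sum of sets of multisets means the set of all sums with one summand from each set; the empty sum contains only the empty multiset.

*Decomposing a minimal task.* Define $(\Phi(\pi))_{\pi\in\Pi}$ as the least family of sets satisfying the following. If $\pi$ is primitive, then $\Phi(\pi)$ contains the multiset with the single element $(\alpha(\pi),\sigma(\pi))$. If $\pi$ is compound, then
$$\Phi(\pi)=\bigcup_{m\in M(\alpha(\pi))}\ \sum_{u\text{ minimal in }m}\Phi(\pi\circ u).\tag{2}$$
Decomposing a minimal task $\pi$ by $m$ replaces it, within the set of minimal tasks, by the tasks $\pi\circ u$ with $u$ minimal in $m$. No other task becomes minimal, since $m$ is non-empty. Induction on the number of moves in one direction, and on the applications of (2) in the other, now gives:

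> $(\ast)$ If $Z$ is the set of minimal tasks of a residual network, then the fronts of the ready networks obtainable from it by decomposition moves alone are exactly the members of $\sum_{\pi\in Z}\Phi(\pi)$.

*Executing a task.* For a multiset $\varphi$ of pairs, let $\mathrm{Up}(\varphi)$ be the union of their second components. If $\varphi$ is the front of a ready network $R$, then $\mathrm{Up}(\varphi)$ is the set of non-minimal tasks of $R$. Let $\varphi'$ arise from $\varphi$ by removing one copy of $(a,X)$, and delete a corresponding minimal task from $R$. A non-minimal task becomes minimal exactly if it is preceded neither by a remaining minimal task nor by another non-minimal task. The newly minimal tasks therefore form the set
$$Y=\mathrm{Up}(\varphi)\setminus\Bigl(\mathrm{Up}(\varphi')\cup\bigcup_{\pi\in\mathrm{Up}(\varphi)}\sigma(\pi)\Bigr).$$
By $(\ast)$, the possible next fronts are exactly the members of
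$$\{\varphi'\}+\sum_{\pi\in Y}\Phi(\pi).\tag{3}$$
This set depends only on $\varphi$ and $(a,X)$, and not on $R$.

*The automaton.* Call a multiset of pairs $(\alpha(\pi),\sigma(\pi))$ *small* if it has at most $r$ distinct elements, each with multiplicity at most $K$. The states are the small multisets, of which there are at most $Q=(K^2+1)^r$. The initial states are the small members of $\sum_u\Phi((u))$, where $u$ ranges over the minimal tasks of $tn$. The only accepting state is the empty multiset. For each $(a,X)\in\varphi$, there is an $a$-transition from $\varphi$ to every small member of (3).

Every submultiset of a small multiset is small. We can thus evaluate each sum one summand at a time, discarding results that are not small. Iterating (2) in this way finds the small members of all $\Phi(\pi)$ within $KQ+1$ rounds. The construction takes time polynomial in $n$, $K$ and $Q$, as claimed.

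*Correctness.* By induction, every run from an initial state is realized by progression moves that output the same word and end in a ready network whose front is the last state. Only the empty network has an empty front. So all accepted words lie in $\mathcal L(tn)$.

Conversely, fix a decomposition $P$ of diversity at most $r$ and a linearization of it. Alternately decompose minimal tasks as in $P$ until the network is ready, and delete the next task $t$ of the linearization. This is always possible. All predecessors of $t$ in $P$ have been deleted, so the task of the current network that equals or produces $t$ is minimal. It is therefore primitive and equal to $t$.

The minimal tasks of each of these ready networks form an antichain of $P$. Every task of the ready network produces at least one task of $P$. Hence two minimal tasks with equal successor sets in $P$ also have equal successor sets in the ready network, and the front has at most $r$ distinct elements. Its multiplicities are at most $K$ by Lemma 3. All these fronts are thus small, and they form an accepting run. ∎

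**The Meta-Theorem.** Let $\mathcal B$ be a nondeterministic finite automaton over $A$, without empty transitions. Each action defines a binary relation on the states of $\mathcal B$. A *basis* of $\mathcal B$ is a list of binary relations such that the relation of every action is a (possibly empty) union of members of the list. For example, the singleton relations form a basis of size $q^2$ for an automaton with $q$ states.

**Theorem 5.** *Let $tn$ have nesting depth $d<\infty$, and let $\mathcal B$ be given with a basis of at most $\lambda\ge1$ relations. Given $w\ge1$, one can decide whether $\mathcal B$ accepts a word of $\mathcal L(tn)$ in time $(\lambda n)^{O((d+1)r)}|\mathcal B|^{O(1)}$, where*

1. *$r=w$, if every decomposition has width at most $w$;*
2. *$r=w+\lambda$, if every decomposition has gpow at most $w$;*
3. *$r=w\lambda$, if every decomposition has successor width at most $w$.*

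*Proof.* Take the basis relations as new action names. Turn each old action $a$ into a compound name, with one single-task method for each basis relation contained in the relation of $a$. The resulting instance, with initial network $tn'$, has size $(\lambda n)^{O(1)}$ and nesting depth at most $d+1$.

Let $\mathcal B'$ have the same states, initial states and accepting states as $\mathcal B$, and let each new action move along the relation it names. Then $\mathcal B$ accepts a word of $\mathcal L(tn)$ if and only if $\mathcal B'$ accepts a word of $\mathcal L(tn')$.

Each decomposition of $tn'$ has the order of a decomposition of $tn$ and uses at most $\lambda$ actions. Its diversity is at most $r$. This is immediate in cases 1 and 3. In case 2, an antichain has at most $w$ non-isolated tasks, and its isolated tasks contribute at most $\lambda$ distinct pairs. Hence Lemma 4 gives an automaton for exactly $\mathcal L(tn')$. We test its product with $\mathcal B'$ for emptiness. ∎

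**Theorem 6.** *Let $tn$ have nesting depth $d<\infty$, and let $w\ge1$ be a given bound on the successor width of all its decompositions.*

1. *PLAN EXISTENCE and STATE REACHABILITY can be solved in time $(kn)^{O((d+1)wk^2)}$. If $w$ instead bounds the gpow of all decompositions, the time is $(kn)^{O((d+1)(w+k^2))}$.*
2. *If $S$ has at most $\ell\ge1$ distinct actions, ACTION EXECUTABILITY can be solved in time $(kn)^{O((d+1)w\ell k^2)}$.*
3. *If $p$ has at most $\ell\ge1$ distinct actions, PLAN VERIFICATION can be solved in time $n^{O((d+1)w\ell)}$. If $w$ bounds the width of all decompositions, it can be solved in time $n^{O((d+1)w)}$ for every $p$.*

*Proof.* We apply Theorem 5. For PLAN EXISTENCE, let $\mathcal B$ have the reachable states, with initial state $s_0$, transitions given by the behaviors, and all states accepting. For STATE REACHABILITY, only the supersets of $s_g$ accept, and we replace their outgoing transitions by loops for all actions. In both cases $\lambda=k^2$.

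For ACTION EXECUTABILITY, a state of $\mathcal B$ consists of a reachable state and the part of $S$ not yet executed. There are at most $k(n+1)^\ell$ of these. States with nothing left to execute accept and have loops for all actions. One basis relation is the identity on the accepting states. Each other basis relation starts in the non-accepting states, moves from a fixed $s$ to a fixed $s'$, and either records one execution of a fixed action of $S$ or records nothing. Thus $\lambda\le(\ell+1)k^2+1$.

For PLAN VERIFICATION, check that $p$ is executable and let $\mathcal B$ be the path that accepts only $p$. The relations of the actions occurring in $p$ form a basis. ∎

Every decomposition has gpow at most $\mathrm{gpow}(tn)+C_\#C_s^{C_d}$. Part 1 therefore covers every case of these two problems that Brand et al. obtain by applying their meta-theorem to gpow. The width hypothesis can also be guaranteed by inspecting the input.

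**Observation 2.** *Suppose that $tn$ and all methods have successor width at most $w$ and contain no antichain of more than $b$ compound tasks. Then every decomposition has successor width at most $w(1+b+\dots+b^d)$.*

*Proof.* We use induction on the number of decomposition steps, regarding each method used as an initial network in its own right. The descendants of one compound task agree on their successors outside this set of descendants.

Consider an antichain of a decomposition. If it contains a descendant of a compound tail task of $tn$, then it consists of such descendants only, and the method used for that task has nesting depth at most $d$. Otherwise, it consists of primitive tasks of $tn$, which contribute at most $w$ successor sets, and of descendants of at most $b$ non-tail compound tasks. The methods used for the latter have nesting depth at most $d-1$. In both cases the bound follows by induction. ∎

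Next, suppose that only the gpow of the initial network is bounded. Its isolated compound tasks may decompose into many short chains, which makes the successor width large. Nevertheless, $C_\#$ is not needed.

**Theorem 7.** *PLAN EXISTENCE and STATE REACHABILITY are polynomial-time solvable if $k$, $C_s$, $C_d$ and the gpow of $tn$ are constant.*

*Proof.* Let $c=C_s^{C_d}$. The *type* of a primitive network with at most $c$ tasks is its isomorphism class after replacing actions by their behaviors. The number $\tau$ of types is constant. A single task has polynomially many decompositions, so we can list the types that each isolated task can produce. Adding the isolated tasks one at a time, we then compute all vectors $x\in\{0,\dots,n\}^\tau$ of type counts that they can produce together. The answer depends only on behaviors, so it suffices to solve one instance for each $x$, using one representative network $P$ for each type that occurs.

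Replace the $x_P$ disjoint copies of $P$ by the product $P\times[x_P]$. Here $(t,i)$ has the action of $t$, and $(t,i)\preceq(t',i')$ if and only if $t\preceq t'$ and $i\le i'$. This does not change the set of action sequences. On the one hand, the product only adds constraints. On the other hand, given a linearization of the disjoint copies, rename the $i$-th executed copy of $t$ to $(t,i)$. If $t\prec t'$, then at least $i$ copies of $t$ come before the $i$-th copy of $t'$. So the renamed sequence linearizes the product.

Each product is covered by $c$ chains. All decompositions of the new network thus have width at most $c(\mathrm{gpow}(tn)+\tau)$, and Theorem 6 applies. ∎

**Lower Bounds.** Neither $C_s$ nor $C_d$ can be dropped from Theorem 7 unless $\mathsf P=\mathsf{NP}$. Both problems are NP-hard on disjoint unions of primitive chains with constantly many states [Brand et al., 2025, Theorem 2]. A single compound task can produce such a union in one step, or through nested methods of size two.

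The number $\ell$ of distinct actions cannot be dropped from the successor width bounds in Theorem 6 either. Take an instance of EXACT COVER BY 3-SETS with $3j$ elements, and make each element an action without preconditions or effects. Create $j$ unordered compound tasks, each with one antichain method per set, and let $p$ or $S$ list every element once. This proves both problems NP-hard with $k=C_d=1$, even when all decompositions are antichains.

Finally, the exponents in Theorem 2 and in the gpow bound of Theorem 6 are optimal up to a constant factor under ETH.

**Theorem 8.** *Assuming ETH, there are constants $\varepsilon>0$ and $k_0$ such that the following holds for all fixed $d\ge0$, $w\ge1$ and $k\ge k_0$. Neither PLAN EXISTENCE nor STATE REACHABILITY can be solved in time $O(n^{\varepsilon(d+1)(w+k^2)})$ on instances with at most $k$ states, $C_d\le d$, and a unique decomposition, whose gpow is at most $w$.*

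*Moreover, without a depth bound, both problems are NP-hard for $k=12$ and $w=1$.*

The proof is in Appendix A. It encodes a system of equations so that a controller chain must use up several supplies of tasks exactly. The states can distinguish $\Theta(k^2)$ supplies of isolated tasks, the width permits $\Theta(w)$ supplies in the form of chains, and depth $d$ permits supplies of size $n^{\Omega(d+1)}$.

## 5 A Parameterized Analysis of the Number of Methods

We recall the relevant notions from Brand et al. [2025]. A problem is *decomposable* if a network is a yes-instance exactly when one of its decompositions is. A measure $\kappa(tn,D)$ is *stable* if there is a computable $f$ such that replacing a compound task by a primitive network with $c$ tasks gives measure at most $f(\kappa(tn,D),c)$. It is a *stable FPT measure* for a problem if, in addition, the problem is fixed-parameter tractable in $\kappa$ on primitive networks.

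Their fixed-parameter meta-theorem (Theorem 12 in their paper) states that a decomposable problem with a stable FPT measure $\kappa$ is fixed-parameter tractable in $\kappa+C_\#+C_s+C_d+C_c$.

In this section $C_d<\infty$, and bounds on the parameters are supplied with the input. Put $L=C_\#C_s^{C_d}$. Applying stability $C_\#$ times bounds the measure of every decomposition by a computable function of $\kappa(tn,D)$ and $L$.

**Arbitrary Problems and Measures.** The class $\mathsf{W[P]}$ consists of the problems solvable nondeterministically in fixed-parameter time with $f(\text{parameter})\log n$ nondeterministic bits, for a computable $f$. It is $\mathsf{W[P]}$-complete to decide, with parameter $j$, whether a monotone circuit can be satisfied by setting at most $j$ inputs to true [Abrahamson et al., 1995; Flum and Grohe, 2006].

**Theorem 9.** *The fixed-parameter meta-theorem of Brand et al. holds without $C_c$ if and only if $\mathsf{FPT}=\mathsf{W[P]}$. In particular, STATE REACHABILITY has a stable FPT measure $\kappa$ such that it is $\mathsf{W[P]}$-hard with parameter $C_\#$ on instances with $\kappa=0$ and $C_s=C_d=1$ (and unbounded $k$).*

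*Proof.* A decomposition is specified by at most $C_dL$ choices of a method, each taking $O(\log n)$ bits. Guessing these choices and running the algorithm for primitive networks places the problem in $\mathsf{W[P]}$. This proves the "if" direction.

For the converse, let $\kappa(tn,D)=0$ if no action of $D$ deletes a proposition, and let $\kappa(tn,D)=|T|$ otherwise. This measure is stable. On primitive networks without deletions, STATE REACHABILITY is solved by executing available tasks for as long as possible, since no execution disables another. In the remaining case we try all task sequences. So $\kappa$ is a stable FPT measure.

Given a monotone circuit and $j$, create a proposition for each input and gate, and let $s_0=\emptyset$. An AND gate gets one task, which requires all its in-neighbors and adds the gate. An OR gate gets one task for each in-neighbor, which requires that in-neighbor and adds the gate. Add $j$ compound tasks, each with one single-task method per input; this task has no precondition and adds that input. There are no order constraints, and $s_g$ consists of the output gate. The goal is reachable exactly if at most $j$ true inputs satisfy the circuit. ∎

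**Removing the Number of Methods.** For the concrete problems, we can restrict attention to few decompositions. A *filling* chooses a decomposition of each compound task of $tn$, and so has at most $L$ tasks in total. Let $\chi\colon A\to[\gamma]$ be a coloring. Two primitive networks are *$\chi$-equivalent* if some order isomorphism between them preserves the colors of actions. Two fillings are $\chi$-equivalent if their choices for each compound task are.

**Lemma 10.** *One filling from each $\chi$-equivalence class can be computed in time $f(C_\#,C_s,C_d,\gamma)\,n^{O(1)}$, for a computable function $f$.*

*Proof.* Let $c=C_s^{C_d}$. Non-empty networks with at most $c$ tasks fall into at most $E=c\,2^{c^2}\gamma^c$ classes. Process the compound names that can arise from $tn$ in order of increasing depth, storing one decomposition per class for each name. For each method of the current name, try all of the at most $E^{C_s}$ ways to substitute stored networks for its compound tasks, and keep one result per class. Substituting equivalent networks gives equivalent results, so no class is missed. Finally, output all of the at most $E^{C_\#}$ combinations for the compound tasks of $tn$. ∎

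**Theorem 11.** *Let $\kappa$ be any stable FPT measure for the respective problem. Then PLAN VERIFICATION is fixed-parameter tractable in $\kappa+C_\#+C_s+C_d$. PLAN EXISTENCE and STATE REACHABILITY are fixed-parameter tractable in $\kappa+k+C_\#+C_s+C_d$.*

*Proof.* We choose a coloring, apply Lemma 10, and solve the resulting primitive instances. For PLAN EXISTENCE and STATE REACHABILITY, color each action by its behavior. Equivalent fillings then give the same answer.

For PLAN VERIFICATION, a successful filling must supply exactly the multiset of actions of $p$ minus those of the primitive tasks of $tn$. Reject if this difference has a negative multiplicity or more than $L$ elements. Otherwise, give each of its actions a private color, and give all other actions one further color. A filling equivalent to a successful one then has the same actions in corresponding places, and is successful too. ∎

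By Theorem 9, the parameter $k$ cannot be omitted for STATE REACHABILITY unless $\mathsf{FPT}=\mathsf{W[P]}$.

ACTION EXECUTABILITY needs a finer coloring, because the actions that a filling must supply depend on which other tasks are executed. We use the results of Brand et al. [2025, Theorems 10 and 11] that, on primitive networks, PLAN VERIFICATION is fixed-parameter tractable in vcn, and STATE REACHABILITY and ACTION EXECUTABILITY are fixed-parameter tractable in $\mathrm{vcn}+k$. The last result includes PLAN EXISTENCE, by letting $S$ list the actions of all tasks.

**Theorem 12.** *Let $v$ be the vcn of $tn$. PLAN VERIFICATION is fixed-parameter tractable in $v+C_\#+C_s+C_d$, and the other three problems are fixed-parameter tractable in $v+k+C_\#+C_s+C_d$.*

*Proof.* The vcn is stable, since newly created tasks can be added to a vertex cover. By Theorem 11, only ACTION EXECUTABILITY remains, and we may assume $L\ge1$.

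*The coloring.* Let $U$ be the set of primitive tasks of $tn$. Put two of them in the same class if they have the same predecessors, the same successors and the same behavior. The order relations of a task outside a vertex cover are determined by its arcs to and from the cover. So the set $\Omega$ of classes has size at most $(v+3^v)(k+1)^k$.

Regard the classes as slots, where each task may use only its own class. With $h_a$ as in Lemma 1, define
$$e_a(J)=\min\{L,\,(S(a)-h_a(J))^+\}\qquad\text{for }J\subseteq\Omega.$$
In time $2^{O(L)}n^{O(1)}$, one can construct a family of maps $\eta\colon A\to[L]$ such that every set of at most $L$ actions is mapped injectively by some member [Alon et al., 1995]. For each $\eta$, color action $a$ by
$$\chi(a)=\bigl(\eta(a),\ \text{behavior of }a,\ (e_a(J))_{J\subseteq\Omega}\bigr).$$
The number of colors is bounded in terms of the parameters. We apply Lemma 10, solve the resulting primitive instances, which have vcn at most $v+L$, and accept if one of them is a yes-instance. This takes fixed-parameter time, and acceptance is always correct.

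*No yes-instance is missed.* Suppose a filling $P$ admits an executable task sequence $\bar t$ that is a prefix of a linearization and covers $S$. Choose $\eta$ injective on the actions of $P$, and let $P'$ be the computed filling equivalent to $P$.

Let $x_\omega$ be the number of tasks of class $\omega$ in $\bar t$. Let $y(a)$ count the tasks of $P$ in $\bar t$ with action $a$. Let $y'(a)$ count the tasks of $P$ in $\bar t$ whose image in $P'$ has action $a$. The tasks of $U$ in $\bar t$ form an $(x,S-y)$-assignment, so (1) holds for $\rho=S-y$.

Since $0\le y(a)\le L$, we have
$$(S(a)-y(a)-h_a(J))^+=(S(a)-h_a(J))^+-\min\{y(a),e_a(J)\},$$
and the same identity holds for $y'$. Within one color, $e_a(J)$ has a common value $e$, and $y$ and $y'$ have the same total. Moreover, $y$ is non-zero on at most one action of that color. The function $z\mapsto\min\{z,e\}$ is subadditive on non-negative numbers, so
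$$\sum_a\min\{y'(a),e_a(J)\}\ \ge\ \sum_a\min\{y(a),e_a(J)\}.$$
Hence (1) also holds for $\rho=S-y'$. By Lemma 1, there is a set $U'\subseteq U$ with exactly $x_\omega$ tasks from each class $\omega$ and at least $S(a)-y'(a)$ tasks of each action $a$.

Permute each class so that the tasks of $U$ in $\bar t$ are mapped onto $U'$. Together with the isomorphisms from $P$ to $P'$, this is an order isomorphism between the two decompositions that preserves behaviors. The image of $\bar t$ is therefore an executable prefix of a linearization, and it covers $S$. ∎

## 6 Concluding Remarks

With constantly many states, PLAN EXISTENCE and STATE REACHABILITY are tractable as soon as the nesting depth and the successor width of the decompositions are constant. Neither the number of compound tasks nor the size of methods needs a bound. For gpow, we have determined the optimal exponent up to a constant factor under ETH.

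Our positive results use the structure of the planning problems. They do not extend to arbitrary decomposable problems, for which the lower bounds of Brand et al. and our Theorem 9 apply. We leave open whether $C_\#$ can also be removed from Theorem 12 for PLAN EXISTENCE, as it can in the polynomial-time setting of Theorem 7.

## A Appendix: Proof Details

**Proof of Theorem 8.** We reduce from a form of exact satisfiability [Schaefer, 1978]. The input consists of $m$ equations, each stating that a sum of two or three distinct 0/1 variables equals 1.

The standard reduction from 3-SAT has linear size. It uses a variable for each literal, together with the equations $l+\bar l=1$. A clause $l_1\vee l_2\vee l_3$ becomes
$$\bar l_1+f_1+f_2=1,\qquad f_2+l_2+f_3=1,\qquad f_3+f_4+\bar l_3=1,$$
with fresh variables $f_1,\dots,f_4$. So the problem is NP-hard. By the sparsification lemma [Impagliazzo et al., 2001], ETH gives a constant $\delta>0$ such that it has no $O(2^{\delta m})$-time algorithm.

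*From equations to numbers.* Let $\Delta\ge1$ be an integer chosen below. Split the equations into $\Delta$ groups of size at most $h=\lceil m/\Delta\rceil$, and number the equations of each group from 0. For a variable $v$ and $i\in[\Delta]$, let $a_{v,i}$ be the sum of $4^j$ over the equations $j$ of group $i$ that contain $v$. Let $b_i$ be the sum of $4^j$ over all equations $j$ of group $i$.

Each equation has at most three variables, so sums of the $a_{v,i}$ have no carries in base 4. A set $V$ of true variables is thus a solution if and only if
$$\sum_{v\in V}a_{v,i}=b_i\qquad\text{for all }i\in[\Delta].\tag{4}$$
Let $\nu\le3m$ be the number of variables. Add $\nu$ dummy variables with all $a_{v,i}=0$. If (4) has a solution, it now has one with $|V|=\nu$. Put
$$n_{0,0}=n_{0,1}=\nu,\qquad n_{i,1}=b_i,\qquad n_{i,0}=\sum_v a_{v,i}-b_i\quad(i\in[\Delta]).$$
For $i\ge1$, the numbers $a_{v,i}$, $n_{i,0}$ and $n_{i,1}$ are non-negative and less than $4^h$.

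*The primitive network.* Every state consists of one *position* proposition and one of two *mode* propositions $\mu_0,\mu_1$. We write $x\to y$ for an action that requires and deletes position $x$ and adds position $y$. There are two special positions $o$ and $g$. We set $s_0=\{o,\mu_0\}$ and $s_g=\{g\}$.

For $i\in\{0,\dots,\Delta\}$ and $\beta\in\{0,1\}$, we define below a *call* $\mathsf C_i$ and an *answer* $\mathsf A_{i,\beta}$, both short chains. Besides changing the position, the first task of $\mathsf A_{0,\beta}$ adds $\mu_\beta$ and deletes $\mu_{1-\beta}$. For $i\ge1$, the first task of $\mathsf A_{i,\beta}$ requires $\mu_\beta$.

The network contains one chain called the *controller*. For each of the $2\nu$ variables $v$ in turn, it contains $\mathsf C_0$, followed by $a_{v,i}$ copies of $\mathsf C_i$ for each $i\in[\Delta]$. It ends with $o\to g$. In addition, for each pair $(i,\beta)$ there is a *supply* of $n_{i,\beta}$ copies of $\mathsf A_{i,\beta}$. The controller and the different supplies are mutually unordered.

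We give two implementations with the following property.

> (P) Suppose the position is $o$, no answer is partly executed, and the controller is about to start $\mathsf C_i$. Then the call can be completed exactly by interleaving it with one whole unused answer $\mathsf A_{i,\beta}$ whose mode requirement holds. No other task is executed in the meantime, and afterwards the position is $o$ again.

*First implementation: many states.* For $k\ge12$, let $q=\lfloor k/4\rfloor-1\ge2$ and $\Delta=q^2-1$. Identify the indices $i\in\{0,\dots,\Delta\}$ with the pairs $(i',i'')\in[q]^2$. With further positions $x_1,\dots,x_q,y_1,\dots,y_q$, let
$$\mathsf C_i=(o\to x_{i'})(y_{i''}\to o),\qquad \mathsf A_{i,\beta}=(x_{i'}\to y_{i''}).$$
Each supply is an antichain. The gpow is 1, and there are at most $2(2q+2)\le k$ states.

At $o$, only the controller can move. At $x_{i'}$, only an answer can move, and it leads to some $y_j$. There, only the controller can move, and only if $j=i''$. This proves (P).

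*Second implementation: many chains.* For $w\ge5$, let $\Delta=\lfloor(w-3)/2\rfloor$. With further positions $x,y,z,z'$, let
$$\mathsf C_i=(o\to x)(z\to z')^i(y\to o),\qquad \mathsf A_{i,\beta}=(x\to z)(z'\to z)^i(z\to y).$$
Each supply is one chain. The width is at most $2\Delta+3\le w$, and there are at most 12 states.

After the first task of $\mathsf C_i$, one answer $\mathsf A_{j,\beta}$ starts. No other answer can start during the call, because position $x$ does not recur. The controller and the answer must then alternate for $\min\{i,j\}$ rounds, ending at $z$. There are three cases.

- If $j>i$, the controller needs $y$ and the answer needs $z'$, so nothing can move.
- If $j<i$, either the controller moves to $z'$ or the answer moves to $y$. In both cases nothing can move afterwards.
- If $j=i$, the answer finishes and then the call does.

This proves (P).

*Correctness.* Let $V$ satisfy (4) with $|V|=\nu$. Answer the calls belonging to a variable $v$ with $\beta=1$ if $v\in V$, and with $\beta=0$ otherwise. This uses every supply exactly, executes all tasks and reaches $g$.

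Conversely, a solution to either problem completes the controller. The number of calls $\mathsf C_i$ is $n_{i,0}+n_{i,1}$, so by (P) all answers are used. Let $V$ be the set of variables whose call $\mathsf C_0$ was answered by $\mathsf A_{0,1}$. For $i\ge1$, the answers $\mathsf A_{i,1}$ serve exactly the calls $\mathsf C_i$ that belong to variables of $V$. Hence $V$ satisfies (4).

*Compressing the repetitions.* Let $B=4^{\lceil h/(d+1)\rceil}$, so that $B^{d+1}\ge4^h$. For each call or answer $Z$ of index $i\ge1$, put $Z_0=Z$ and introduce compound names $Z_1,\dots,Z_d$. The only method of $Z_j$ consists of $B$ copies of $Z_{j-1}$. These copies are unordered for the answers of the first implementation and are placed in series otherwise.

Every repetition count below $4^h$ has at most $d+1$ digits in base $B$. The initial network can therefore express it by fewer than $B$ copies of each of $Z_0,\dots,Z_d$, arranged in the same way. Calls and answers of index 0 are written out explicitly.

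The resulting instance has $C_d\le d$, and its unique decomposition is the network described above. Its size $n$ and its construction time are at most $(mB\Delta(d+1))^{c}$ for an absolute constant $c$.

*The bounds.* For NP-hardness, take the first implementation with $k=12$ and $d=m$. Then $B=4$, and the reduction runs in polynomial time.

For the ETH bound, fix $d$, $w$ and $k\ge k_0\ge12$, and use the available implementation with the larger $\Delta$. Then $k^2\le75\Delta$ and $w\le4\Delta$, so $w+k^2\le80\Delta$. Since $\log_2B\le 2m/(\Delta(d+1))+4$, the size and the construction time are at most
$$m^{O(1)}\,2^{2cm/(\Delta(d+1))}.$$
An algorithm with running time $O(n^{\varepsilon(d+1)(w+k^2)})$ would thus solve the equations in total time
$$m^{O(1)}\bigl(2^{150cm/k_0^2}+2^{160c\varepsilon m}\bigr).$$
Choose $k_0$ and $\varepsilon$ so that $150c/k_0^2<\delta$ and $160c\varepsilon<\delta$. These choices do not depend on $d$, $w$ or $k$, and the total time is then $O(2^{\delta m})$, contradicting ETH. ∎
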